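# Optimal Tradeoff Between Error Exponent and Reading Complexity for Outlier Hypothesis Testing with Many Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In outlier hypothesis testing, $M$ finite-alphabet sequences of length $n$ are stored. The task is to find the minority drawn from an unknown anomalous distribution $P_{\rm A}$ instead of an unknown nominal distribution $P_{\rm N}$. We measure the work of a test by the number of symbols it reads, which lower bounds its running time, and determine the optimal error exponent for every reading budget. The results hold for all distinct full-support pairs when $M,n\to\infty$, $\log M=o(n)$ and the fraction of outliers tends to $\alpha<1/2$.

Let $\kappa_{\rm N}=(1-\alpha)/D(P_{\rm N}\|P_{\rm A})$ and $\kappa_{\rm A}=\alpha/D(P_{\rm A}\|P_{\rm N})$. Up to the exponent available from the whole data set, each unit of exponent costs the following fraction of the data:

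- $\max\{\kappa_{\rm N},\kappa_{\rm A}\}$ under a hard budget, if the number of outliers is known;
- $\min\{\kappa_{\rm N},\kappa_{\rm A}\}$ under an expected budget, if that number is known and tends to infinity;
- $\kappa_{\rm N}+\kappa_{\rm A}$ under either budget, if it is unknown and $\alpha>0$.

Distribution-free tests attain these values in time linear in the budget, and knowing the distributions does not improve them.

For fixed $M$, known distributions, any known number of outliers and sequences too long to exhaust, we also give a closed-form hard-budget exponent. It is optimal among reading rules that do not depend on the budget, and among all rules when the alphabet is binary or $M$ is large enough for the pair.

## I. Introduction

Outlier hypothesis testing (OHT) asks which of $M$ observed sequences come from a different source than the majority. It models the search for faulty sensors, fraudulent accounts or vacant channels. Nominal sequences are i.i.d. from $P_{\rm N}$, outliers are i.i.d. from $P_{\rm A}$, and neither distribution is known.

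Li, Nitinawarat and Veeravalli [1] analyzed the generalized likelihood test. Zhou, Wei and Hero [2] studied tests with a reject option, and sequential tests appear in [3], [4]. These tests enumerate the candidate outlier sets. Bu, Zou and Veeravalli [5] replaced enumeration by clustering. Diao, Wang and Zhou [6] built fixed-length and sequential tests from pairwise scores, and compared their fixed-length tests with exhaustive search by plotting error probability against running time. Geiger *et al.* [7] gave sorting-based tests for growing $M$.

The comparison in [6] raises a question that these works leave open: what is the best curve that any test can have in such a plot? The tests above read every sequence in full. Once enumeration is removed and $n$ is large, reading is their dominant cost. The number of symbols read also admits lower bounds that need no complexity assumption. We therefore adopt it as the measure of complexity.

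### A. Main Contributions

We determine the best error exponent obtainable by reading a fraction $\rho$ of the data. We assume distinct full-support distributions on a finite alphabet, $M,n\to\infty$, $\log M=o(n)$, and $t$ outliers with $t/M\to\alpha<1/2$. In the table, $B$ is the Bhattacharyya distance and $C$ is the Chernoff information.

| Number of outliers | Budget | Optimal exponent |
|---|---|---|
| known | hard | $\min\{2B,\ \rho/\max\{\kappa_{\rm N},\kappa_{\rm A}\}\}$ |
| known, $t\to\infty$ | expected | $\min\{2B,\ \rho/\min\{\kappa_{\rm N},\kappa_{\rm A}\}\}$ |
| known, $t$ fixed | expected, under every pair | $\min\{2B,\ t\rho D(P_{\rm N}\Vert P_{\rm A})\}$ |
| unknown, $\alpha>0$ | either | $\min\{C,\ \rho/(\kappa_{\rm N}+\kappa_{\rm A})\}$ |

In each row, one distribution-free test is optimal for all pairs at once (Theorems 1, 2 and 4). The table thus gives exact values, in this model, for the two effects studied in [6]: the benefit of sequentiality and the penalty of not knowing the number of outliers.

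We then treat a hard budget at fixed $M$, with known distributions, known $t$ and sequences too long to exhaust. Theorem 3 gives a closed-form exponent, attained by always reading the sequence of one fixed likelihood rank. Its converse holds for every pair when the reading rule does not depend on the budget. It holds for all rules when the alphabet is binary or $M$ exceeds a pair-dependent constant.

### B. Other Related Studies

Adaptive reading is a form of the sequential design of experiments [8]. For known distributions and unlimited sequences, the expected-budget rates corresponding to $\min\{\kappa_{\rm N},\kappa_{\rm A}\}$ and $\kappa_{\rm N}+\kappa_{\rm A}$ are known; see Cohen and Zhao [9] and Tsopelakos and Fellouris [10]. What is new in those two rows is that the rates are attained without the distributions, from finite sequences, up to the full-data exponent. Reading further only in doubtful sequences is a familiar idea in sparse recovery [11]. Kumar, Pote and Scarlett [12] study the order of the sample complexity of adaptive two-cluster recovery.

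Hard budgets are less well understood. Hayashi [13] solved the case of two hypotheses. Nitinawarat, Atia and Veeravalli [14] gave general bounds and noted that the problem is hard already for three. The general exponent is the value of a limiting game [15], which solves a Hamilton–Jacobi–Isaacs equation [16], but these descriptions are not explicit. For one outlier, rules that read the most or second most likely sequence appear in [9], [14] and, under a symmetry assumption, in Castañón [17]. The case of three sequences with binary symmetric observations corresponds to Berlekamp's three-message feedback code [18], whose exponent Theorem 3 recovers.

### Notation

Logarithms are natural, $[M]=\{1,\dots,M\}$, $z^+=\max\{z,0\}$, and $\|\cdot\|$ is the maximum norm. The entries of a vector in decreasing order are $z_{(1)}\ge z_{(2)}\ge\cdots$. Ties are broken arbitrarily.

Unless stated otherwise, $P_{\rm N}\ne P_{\rm A}$ have full support on a fixed finite alphabet $\mathcal X$. Put $D_{\rm N}=D(P_{\rm N}\|P_{\rm A})$, $D_{\rm A}=D(P_{\rm A}\|P_{\rm N})$, $\ell=\log(P_{\rm A}/P_{\rm N})$ and
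$$\psi(s)=-\log\sum_{\xi\in\mathcal X}P_{\rm N}(\xi)^{1-s}P_{\rm A}(\xi)^s,\qquad B=\psi(1/2),\qquad C=\max_{s\in[0,1]}\psi(s).$$
The function $\psi$ is analytic and strictly concave, with $\psi(0)=\psi(1)=0$, $\psi'(0)=D_{\rm N}$ and $\psi'(1)=-D_{\rm A}$. Hence $C\le2B<\min\{D_{\rm N},D_{\rm A}\}$.

Under the tilted distribution $P^{(s)}=P_{\rm N}e^{s\ell+\psi(s)}$, the mean of $\ell$ is $-\psi'(s)$. Every distribution $Q$ satisfies
$$(1-s)D(Q\|P_{\rm N})+sD(Q\|P_{\rm A})=D(Q\|P^{(s)})+\psi(s)\ge\psi(s).\tag{1}$$

## II. Problem Formulation and Existing Results

### A. Problem Formulation: Case of Known Number of Outliers

The sequences are the rows of an $M\times n$ array with independent entries. For $\mathcal B\subset[M]$, let $\mathbb P_{\mathcal B}$ be the law under which rows in $\mathcal B$ have distribution $P_{\rm A}$ and the others have distribution $P_{\rm N}$.

A test reads one entry at a time, choosing it from the entries already read and private randomness. It then outputs a set $\hat{\mathcal B}$. Let $\tau_i$ be the number of entries read in row $i$, and let $\tau=\sum_i\tau_i$.

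**Definition 1.** Fix $\rho\in(0,1]$. A *fixed-budget test* has $\tau\le\rho Mn$ on every input. A *sequential test* has $\mathbb E[\tau]\le\rho Mn$ under every hypothesis and every pair of distributions, including equal ones.

The second constraint is the analogue of the expected stopping time universality constraint of [4], [6]. Unlike in those works, the rows here cannot be extended beyond length $n$.

Suppose there are $t\ge1$ outliers, and put $u=M-t$. The misclassification probability is
$$P_{\rm e}=\max_{|\mathcal B|=t}\mathbb P_{\mathcal B}\{\hat{\mathcal B}\ne\mathcal B\}.$$
Except in Section III-D, we consider any sequence of problems with
$$M,n\to\infty,\qquad \log M=o(n),\qquad t/M\to\alpha\in[0,1/2).\tag{2}$$
The growth of $M$ may be arbitrarily slow. The *exponent* of a probability $p$ is $\liminf-\frac1n\log p$. We write $\kappa_{\rm N}=(1-\alpha)/D_{\rm N}$ and $\kappa_{\rm A}=\alpha/D_{\rm A}$.

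### B. Problem Formulation: Case of Unknown Number of Outliers

Now $\mathcal B$ is any set with $0\le|\mathcal B|\le\alpha_0M$, where $\alpha_0\in(0,1/2)$ is fixed. The misclassification, false alarm and false reject probabilities are
$$P_{\rm e}^{\rm u}=\max_{t-1\le|\mathcal B|\le t+1}\mathbb P_{\mathcal B}\{\hat{\mathcal B}\ne\mathcal B\},\qquad P_{\rm fa}=\mathbb P_\emptyset\{\hat{\mathcal B}\neq\emptyset\},\qquad P_{\rm fr}=\max_{1\le|\mathcal B|\le\alpha_0M}\mathbb P_{\mathcal B}\{\hat{\mathcal B}=\emptyset\}.$$
The sizes $t\pm1$ are included so that a test cannot profit from guessing $t$.

### C. Existing Results

Consider testing $P^n$ against $Q^n$. By Chernoff's theorem [19], the larger of the two error probabilities has exponent at most the Chernoff information of $(P,Q)$. By Hoeffding's theorem [20], if the error under $P$ has exponent at least $\lambda>0$, then the error under $Q$ has exponent at most $\min\{D(V\|Q):D(V\|P)\le\lambda\}$.

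Apply these results to two hypotheses that differ by a swap of two rows, or in one row. Even with $\rho=1$ and known distributions:

- the exponent of $P_{\rm e}$ is at most $2B$;
- the exponent of $P_{\rm e}^{\rm u}$ is at most $C$;
- if $P_{\rm fa}$ has exponent at least $\lambda$, then $P_{\rm fr}$ has exponent at most $\Omega(\lambda):=\min\{D(V\|P_{\rm A}):D(V\|P_{\rm N})\le\lambda\}$.

For fixed $t$, the exponent of exhaustive search tends to $2B$ as $M\to\infty$ [1]. The mean-based test of [7] attains $2B$ when $t=o(M)$, $M/n\to\infty$ and $\log M=o(n)$. For a positive fraction of outliers, [7] obtains $2B$ as a *typical* error exponent, which is a weaker notion.

## III. Main Results for the Case of Known Number of Outliers

### A. Preliminaries

Our distribution-free tests use the parameters
$$R=\big\lfloor\min\{M,\ n/\log M\}^{1/6}\big\rfloor,\qquad m=\lfloor n/R\rfloor,\qquad\delta=1/R,\qquad J=R^4.$$
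Under (2), $R\to\infty$. Each row is cut into $R$ blocks of length $m$, and leftover symbols are ignored. Let $Q_{i,l}$ be the type of block $l$ of row $i$, and let $\bar Q_i=\frac1R\sum_lQ_{i,l}$.

Let $\hat P_{\rm N}$ be the coordinatewise median of $Q_{1,1},\dots,Q_{M,1}$. This estimator is used in [7]; we do not normalize it. Given a similar estimate $\hat P_{\rm A}$, put
$$L_i=\sum_\xi\bar Q_i(\xi)\log\frac{\hat P_{\rm A}(\xi)}{\hat P_{\rm N}(\xi)}.$$
Inside the algorithms, an undefined or infinite score is replaced by zero.

With linear-time selection, Algorithms 1, 2 and 4 below use $O(\tau+MR|\mathcal X|)$ operations. Since $R\le n^{1/6}$, the second term is of lower order than the budget.

### B. Fixed-Budget Test

#### 1) Test Design and Asymptotic Intuition

The test keeps a presumed nominal group $\mathcal N$, a presumed anomalous group $\mathcal A$ and a set $\mathcal U$ of suspects. To *advance* $\mathcal N$ means to read the next block of each member. Members whose new block type is farther than $2\delta$ from $\hat P_{\rm N}$ move to $\mathcal U$ and are read in full. Advancing $\mathcal A$ is defined in the same way with $\hat P_{\rm A}$.

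**Algorithm 1** (fixed-budget test, known $t$).

1. Read the first block of every row. Set $\mathcal N=\{i:\|Q_{i,1}-\hat P_{\rm N}\|\le2\delta\}$.
2. If at most $2J$ rows lie outside $\mathcal N$ (*sparse mode*), set $\mathcal A=\emptyset$. Otherwise (*dense mode*), let $\hat P_{\rm A}$ be the median of $\{Q_{i,1}\}_{i\notin\mathcal N}$ and set $\mathcal A=\{i\notin\mathcal N:\|Q_{i,1}-\hat P_{\rm A}\|\le2\delta\}$. Put the remaining rows in $\mathcal U$ and read them in full.
3. While at most $(\rho-2\delta)Mn$ symbols have been read, set $r=t-|\mathcal A|$ and do the following.
   - In sparse mode, choose $\mathcal N$.
   - In dense mode, choose $\mathcal A$ if $r\le0$, or if $0<r<|\mathcal U|$ and the $r$-th and $(r+1)$-th largest values of $\{L_i\}_{i\in\mathcal U}$ have a positive sum. Otherwise choose $\mathcal N$.
   - If the chosen group has been advanced $R-1$ times, leave the loop. Otherwise advance it.
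4. Output $\mathcal A$ together with the $t-|\mathcal A|$ suspects that have the largest $D(\bar Q_i\|\hat P_{\rm N})$.

The test stops with an arbitrary output if the next read would exceed the budget, or if step 4 is impossible.

Call a row an *intruder* if it sits in the wrong group. Except with superexponentially small probability there are only $o(M)$ suspects, so reading them in full is almost free. The suspects and the known value of $t$ reveal which group holds more intruders, and step 3 advances that group. Consequently, as long as any intruder remains, the budget is spent on a group that contains one. Every advance then makes an error less likely.

#### 2) Theoretical Results and Discussions

**Theorem 1.** *Assume (2). For every pair $P_{\rm N}\neq P_{\rm A}$ with full support, Algorithm 1 has misclassification exponent*
$$E_{\rm fix}(\rho)=\min\Big\{2B,\ \frac{\rho}{\max\{\kappa_{\rm N},\kappa_{\rm A}\}}\Big\}.$$
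*No fixed-budget test has a larger exponent, even if it knows the distributions.*

The proof is in Appendix B. We make three remarks.

First, the full exponent $2B$ is attainable exactly when $\rho\ge\rho^*:=2B\max\{\kappa_{\rm N},\kappa_{\rm A}\}$. This fraction is always below one, and it tends to $(1-\alpha)/2$ as $P_{\rm A}\to P_{\rm N}$.

Second, running any test on the first $\rho n$ symbols of each row gives exponent at most $2\rho B$. For $\rho<1$ this is strictly suboptimal.

Third, already at $\rho=1$, the theorem gives $2B$ as an ordinary error exponent for a positive fraction of outliers, where [7] has a typical exponent.

### C. Sequential Test

#### 1) Test Design and Asymptotic Intuition

**Algorithm 2** (sequential test, known $t$).

1. Read the first block of every row. Let $\mathcal A$ be the $t$ rows with the largest $\|Q_{i,1}-\hat P_{\rm N}\|$, and let $\mathcal N$ be the rest. Let $\hat P_{\rm A}$ be the median of $\{Q_{i,1}\}_{i\in\mathcal A}$.
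2. If $t\le\delta M$, set $(x,y)=(\rho-3\delta,1)$. Otherwise let $(x,y)\in[0,1]^2$ maximize $xD(\hat P_{\rm N}\|\hat P_{\rm A})+yD(\hat P_{\rm A}\|\hat P_{\rm N})$ subject to $ux+ty\le(\rho-2\delta)M$.
3. Read the first $\lceil xR\rceil$ blocks of each row in $\mathcal N$ and the first $\lceil yR\rceil$ blocks of each row in $\mathcal A$.
4. If, within each group, all block types read are within $6\delta$ of one another, output $\mathcal A$. Otherwise read everything and output the $t$ rows with the largest $D(\bar Q_i\|\hat P_{\rm N})$.

When the group sizes are correct, an error needs an intruder in both groups. It therefore suffices to verify the cheaper group. As in [4], the test stops when the data fit the model. The expensive branch is rare under every pair, so it barely affects the expected cost.

#### 2) Theoretical Results and Discussions

**Theorem 2.** *Assume (2) and $t\to t_\infty\in\{1,2,\dots\}\cup\{\infty\}$. Algorithm 2 eventually satisfies the sequential constraint of Definition 1. For every pair $P_{\rm N}\ne P_{\rm A}$ with full support, its misclassification exponent is*
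$$E_{\rm seq}(\rho)=\min\Big\{2B,\ \frac{\rho}{\min\{\kappa_{\rm N},\kappa_{\rm A}\}},\ t_\infty\rho D_{\rm N}\Big\},$$
*where $\rho/0=\infty$. No sequential test has a larger exponent. If $t_\infty=\infty$, the converse also covers tests that know the pair and meet the budget only for that pair.*

The proof is in Appendix C.

When $t\to\infty$, sequentiality replaces the larger of the two costs by the smaller. If also $t=o(M)$, any positive fraction of the data yields $2B$. For $t=1$, in contrast, $E_{\rm seq}=E_{\rm fix}$.

As an example, take the pair $P_{\rm N}=\mathrm{Bern}(0.32)$, $P_{\rm A}=\mathrm{Bern}(0.25)$ and the fraction $\alpha=0.1$ simulated in [6]. In the limit (2), the exponent $2B$ requires about 44% of the data under a hard budget and about 5.1% under an expected budget.

### D. Fixed-Budget Test for a Fixed Number of Sequences

#### 1) Test Design and Asymptotic Intuition

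In this subsection $M\ge2$ and $1\le t\le M-1$ are fixed, the distributions are known and the rows are unlimited. The test reads $N$ symbols, and $P_{\rm e}(N)$ is its misclassification probability.

For $E\in[0,C]$, let $a(E)\le1-c(E)$ be the two roots of $\psi(s)=E$. Define
$$E^*=\max\Big\{E\in[0,C]:\ \max\{u\,a(E),\ t\,c(E)\}+\min\{a(E),c(E)\}\le1\Big\}.\tag{3}$$
The functions $a$ and $c$ are continuous, increasing and zero at zero, so $E^*>0$. Let $Z_i$ be the sum of $\ell$ over the symbols read from row $i$.

**Algorithm 3** (rank rule). For $k=1,2,\dots$, read a batch of $k$ new symbols from a single row. Choose the row with the $t$-th largest $Z_i$ if $a(E^*)\le c(E^*)$, and the row with the $(t+1)$-th largest otherwise. After $N$ symbols, output the $t$ rows with the largest $Z_i$.

Reading rank $t$ can only push the higher ranks up and the lower ranks down. The constraint in (3) makes both movements reduce the error probability at rate at least $E^*$.

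#### 2) Theoretical Results and Discussions

**Theorem 3.** *In the setting of this subsection, let $P_{\rm N}\ne P_{\rm A}$ have full support.*

1. *Algorithm 3 satisfies $P_{\rm e}(N)\le\exp\{-NE^*+O(\sqrt N)\}$.*
2. *Every test whose reading rule does not depend on $N$ satisfies $\liminf_N-\frac1N\log P_{\rm e}(N)\le E^*$.*
3. *Every test, including one designed for the budget $N$, satisfies $P_{\rm e}(N)\ge\exp\{-NE^*-O(\sqrt N)\}$ under either of these conditions:*
   - *$\psi(s)-\psi(1-s)$ does not change sign on $[0,1/2]$, as is always the case for a binary alphabet;*
   - *$M$ exceeds a constant that depends only on $(P_{\rm N},P_{\rm A})$.*

The proof is in Appendix D.

If $\psi(s)=\psi(1-s)$ for all $s$, then $E^*=\psi(1/(\max\{t,u\}+1))$. For $M=3$ and $t=1$, this is Berlekamp's value $\psi(1/3)$. For asymmetric pairs, (3) also tells which of the two boundary ranks to read.

As $E\to0$, we have $a(E)\sim E/D_{\rm N}$ and $c(E)\sim E/D_{\rm A}$. Hence $ME^*\to1/\max\{\kappa_{\rm N},\kappa_{\rm A}\}$ when $M\to\infty$ and $t/M\to\alpha$, which is the slope in Theorem 1.

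## IV. Main Results for the Case of Unknown Number of Outliers

### A. Test Design and Asymptotic Intuition

Fix $\lambda>0$. Let $xR$ and $yR$ be the numbers of advances of $\mathcal N$ and $\mathcal A$ made so far.

**Algorithm 4** (fixed-budget test, unknown $t$). Run Algorithm 1 with the following choice rule and output.

- In sparse mode, always choose $\mathcal N$. Output $\{i\in\mathcal U:D(\bar Q_i\|\hat P_{\rm N})>\lambda\}$.
- In dense mode, choose $\mathcal N$ if $xD(\hat P_{\rm N}\|\hat P_{\rm A})\le yD(\hat P_{\rm A}\|\hat P_{\rm N})$, and choose $\mathcal A$ otherwise. Output $\mathcal A\cup\{i\in\mathcal U:L_i>0\}$.

Without the count, one intruder in either group causes an error. The test therefore verifies both groups to the same level.

### B. Theoretical Results and Discussions

**Theorem 4.** *Let $M,n\to\infty$ with $\log M=o(n)$, and let $P_{\rm N}\ne P_{\rm A}$ have full support.*

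1. *If $t/M\to\alpha\in(0,\alpha_0)$, then the exponent of $P_{\rm e}^{\rm u}$ for Algorithm 4 is*
$$E_{\rm u}(\rho)=\min\Big\{C,\ \frac{\rho}{\kappa_{\rm N}+\kappa_{\rm A}}\Big\}.$$
*No sequential test has a larger exponent.*
2. *Algorithm 4 has false alarm exponent at least $\lambda$ and false reject exponent $\min\{\Omega(\lambda),\rho D_{\rm N}\}$. No sequential test with false alarm exponent at least $\lambda$ has a larger false reject exponent.*

*Both converses also cover tests that know the pair and meet the budget only for that pair.*

The proof is in Appendix E. Since Algorithm 4 has a hard budget, sequentiality brings no benefit here. For $\alpha>0$ and exponents up to $C$, not knowing $t$ at most doubles the hard budget required. It at least doubles the expected budget required, and the factor is unbounded as $\alpha\to0$.

## V. Conclusion

For many sequences with $\log M=o(n)$, we determined the optimal tradeoff between error exponent and symbols read in the settings tabulated in Section I-A. Distribution-free tests attain it in time linear in the budget. For fixed $M$, known distributions and unlimited rows, we found the hard-budget exponent in closed form under the conditions of Theorem 3.

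Three questions remain open. The first is the distribution-free tradeoff at fixed $M$. The second is whether knowing the budget can beat (3) when neither condition in Theorem 3(3) holds. The third is the misclassification tradeoff for an unknown number $o(M)$ of outliers.

## Appendix

### A. Common Estimates

Let $P_i$ be the true distribution of row $i$. Define the *cost* of the row, whether or not it is read, by
$$\Gamma_i=\frac1R\sum_{l=1}^RD(Q_{i,l}\|P_i)\ \ge\ D(\bar Q_i\|P_i),$$
where the inequality is convexity. A row is *bad* if $\|Q_{i,l}-P_i\|>\delta$ for some $l$, and *good* otherwise. Let $\mathcal G(E,k)$ be the event that at most $J$ rows are bad and every set of at most $k$ rows has total cost below $E$.

**Lemma 1.** *Let $M,n\to\infty$ with $\log M=o(n)$. The following hold uniformly in $\mathcal B$.*

1. *Once $R$ exceeds a constant depending only on $|\mathcal X|$, the probability that some row is bad is at most $\delta$, for every pair of distributions.*
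2. *For fixed $E>0$ and $k$, we have $\mathbb P_{\mathcal B}\{\mathcal G(E,k)^c\}\le e^{-nE+o(n)}$.*

*Proof.* By Hoeffding's inequality and $m\ge n/(2R)$, a given row is bad with probability at most $p=2|\mathcal X|Re^{-n/R^3}$. Since $n/R^3\ge R^3\log M$, for large $R$ we have $Mp\le e^{-n/(2R^3)}\le\delta$. This proves part 1.

By independence, more than $J$ rows are bad with probability at most $(Mp)^J\le e^{-nR/2}$.

A given set $\mathcal I$ of at most $k$ rows has at most $(m+1)^{kR|\mathcal X|}=e^{o(n)}$ possible tuples of block types. Each tuple has probability at most $\exp\{-mR\sum_{i\in\mathcal I}\Gamma_i\}$ [19]. There are at most $(M+1)^k=e^{o(n)}$ such sets, and $mR=n-o(n)$. This proves part 2. ∎

To achieve an exponent $E_0>0$, it thus suffices to show that for each $E\in(0,E_0)$ and some fixed $k$, the error eventually cannot occur on $\mathcal G(E,k)$.

In these arguments we take the parameters so large that $\|P_{\rm A}-P_{\rm N}\|>8\delta$, $M-2|\mathcal B|>2J$ and $3J\le\delta M$. Good nominal rows then form a strict majority, so $\|\hat P_{\rm N}-P_{\rm N}\|\le\delta$. We use the three facts below. Their $o(1)$ terms are deterministic and come from uniform continuity.

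**(F1)** An outlier $i$ with at least $xR$ blocks within $7\delta$ of $P_{\rm N}$ has $\Gamma_i\ge xD_{\rm N}-o(1)$. A nominal row $j$ with at least $yR$ blocks within $7\delta$ of $P_{\rm A}$ has $\Gamma_j\ge yD_{\rm A}-o(1)$.

**(F2)** Suppose an outlier $i$ and a nominal row $j$ satisfy $D(\bar Q_i\|\hat P_{\rm N})\le D(\bar Q_j\|\hat P_{\rm N})+o(1)$. Then, by (1),
$$\Gamma_i+\Gamma_j\ge D(\bar Q_i\|P_{\rm A})+D(\bar Q_i\|P_{\rm N})-o(1)\ge2B-o(1).$$

**(F3)** Suppose $\|\hat P_{\rm A}-P_{\rm A}\|\le\delta$. Then $L_i=D(\bar Q_i\|P_{\rm N})-D(\bar Q_i\|P_{\rm A})+o(1)$ for every row. By (1), for $s\in[0,1]$, each nominal row $j$ and each outlier $i$ satisfy
$$\Gamma_j\ge\psi(s)+sL_j-o(1),\qquad\Gamma_i\ge\psi(s)-(1-s)L_i-o(1).$$

The converses use the standard change-of-measure inequality [21, Lemma 1], which follows from the chain rule and data processing. If $\mathbb P'$ and $\mathbb P$ have row distributions $P_i'$ and $P_i$, then every event $\mathcal E$ determined by the output satisfies
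$$\sum_i\mathbb E'[\tau_i]\,D(P_i'\|P_i)\ \ge\ \mathbb P'\{\mathcal E\}\log\frac1{\mathbb P\{\mathcal E\}}-\log2.\tag{4}$$

### B. Proof of Theorem 1 (Fixed-Budget Test with Known Number of Outliers)

#### 1) Achievability

Fix $E<E_{\rm fix}(\rho)$ and work on $\mathcal G(E,2)$.

*The groups.* Good nominal rows enter $\mathcal N$ and stay there, and good outliers do not enter it. In dense mode, more than $2J$ rows lie outside $\mathcal N$ after step 1, and all but at most $J$ of them are good outliers. Hence $\|\hat P_{\rm A}-P_{\rm A}\|\le\delta$, and good outliers enter $\mathcal A$ and stay there. In both modes,
$$|\mathcal N|\le u+J,\qquad|\mathcal A|\le t+J,\qquad|\mathcal U|\le3J.$$

*The budget.* The initialization and each advance read at most $Mm+3Jn\le2\delta Mn$ symbols, so the test is never cut off. Let $xR$ and $yR$ be the final numbers of advances of $\mathcal N$ and $\mathcal A$. Then
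$$\tau\le2\delta Mn+(u+J)xn+(t+J)yn.$$
When the loop ends, therefore,
$$\max\{x,y\}=1-\delta\qquad\text{or}\qquad\kappa_{\rm N}\,xD_{\rm N}+\kappa_{\rm A}\,yD_{\rm A}\ge\rho-o(1).\tag{5}$$
Since $2B<\min\{D_{\rm N},D_{\rm A}\}$, either alternative gives
$$xD_{\rm N}+yD_{\rm A}\ge E_{\rm fix}(\rho)-o(1).\tag{6}$$

*The choice rule.* Let $k_{\rm N}$ and $k_{\rm A}$ be the current numbers of intruders in $\mathcal N$ and $\mathcal A$. Both are nonincreasing in time, and $\mathcal U$ contains exactly $r+k_{\rm A}-k_{\rm N}$ outliers. We claim that whenever $k_{\rm N}\ne k_{\rm A}$, step 3 chooses the group with more intruders.

In sparse mode this is clear, because $k_{\rm A}=0$. In dense mode, when $0<r<|\mathcal U|$, let $S$ denote the sum used in step 3.

- Suppose $k_{\rm N}>k_{\rm A}$. Then $\mathcal U$ has at most $r-1$ outliers, so $r>0$. If $r\ge|\mathcal U|$, then $\mathcal N$ is chosen. Otherwise two of the top $r+1$ suspects are nominal, and their scores sum to at least $S$. By (F3) with $s=1/2$, we get $E>2B+S/2-o(1)$. Thus $S<0$ and $\mathcal N$ is chosen.
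- Suppose $k_{\rm A}>k_{\rm N}$. Then $\mathcal U$ has at least $r+1$ outliers, so $r<|\mathcal U|$. If $r\le0$, then $\mathcal A$ is chosen. Otherwise two outliers in $\mathcal U$ lie outside its top $r-1$, and their scores sum to at most $S$. By (F3), $E>2B-S/2-o(1)$. Thus $S>0$ and $\mathcal A$ is chosen.

*No intruder survives.* Suppose an outlier $i$ is still in $\mathcal N$ at the end. By (F1), $\Gamma_i\ge xD_{\rm N}-o(1)$.

If $y>0$, the claim shows that $k_{\rm A}\ge k_{\rm N}\ge1$ just before the last advance of $\mathcal A$. Some nominal row $j$ had then passed the check for $\mathcal A$ on $yR$ blocks, counting its first block. So $\Gamma_j\ge yD_{\rm A}-o(1)$.

Whether or not $y>0$, we obtain $E>xD_{\rm N}+yD_{\rm A}-o(1)$, which contradicts (6). The same argument with the groups exchanged excludes a nominal row in $\mathcal A$.

Hence $\mathcal U$ finally contains exactly $t-|\mathcal A|$ outliers. By (F2), step 4 selects them.

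#### 2) Converse

The bound $2B$ is in Section II-C. Put $\Theta=\log(1/P_{\rm e})$ and fix $\mathcal K$ with $|\mathcal K|=t-1$. For each of the $u+1$ rows $j\notin\mathcal K$, apply (4) with
$$\mathbb P'=\mathbb P_{\mathcal K},\qquad\mathbb P=\mathbb P_{\mathcal K\cup\{j\}},\qquad\mathcal E=\{\hat{\mathcal B}\ne\mathcal K\cup\{j\}\}.$$
At least $u$ of these events always occur, and a hard budget also holds under $\mathbb P_{\mathcal K}$. Summing over $j$ gives
$$\rho MnD_{\rm N}\ge u\Theta-(u+1)\log2.$$
Starting from a set of size $t+1$ and deleting one row gives, in the same way, $\rho MnD_{\rm A}\ge t\Theta-(t+1)\log2$. Dividing these inequalities by $un$ and $tn$ completes the proof. ∎

### C. Proof of Theorem 2 (Sequential Test with Known Number of Outliers)

#### 1) Expected Number of Reads

Consider an arbitrary pair of distributions. Steps 1–3 read at most $(ux+ty+\delta M)n\le(\rho-\delta)Mn$ symbols.

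Suppose no row is bad, so that $\|\hat P_{\rm N}-P_{\rm N}\|\le\delta$. If $\|P_{\rm A}-P_{\rm N}\|>4\delta$, then $\mathcal A=\mathcal B$ and the check in step 4 passes. Otherwise all block types are within $6\delta$ of one another, and it passes again.

By Lemma 1, the check fails with probability at most $\delta$. Hence $\mathbb E[\tau]\le\rho Mn$.

#### 2) Misclassification Exponent

Fix $E<E_{\rm seq}(\rho)$ and an integer $k\le t_\infty$ with $k\rho D_{\rm N}>E$. Work on $\mathcal G(E,\max\{k,2\})$. If the check fails, the output is correct by (F2).

Suppose the check passes and $\mathcal A\ne\mathcal B$. Then there are an outlier $i\in\mathcal N$ and a nominal row $j\in\mathcal A$. Since $u-t>J$, the group $\mathcal N$ contains a good nominal row. All blocks read in $\mathcal N$ are therefore within $7\delta$ of $P_{\rm N}$. So every outlier in $\mathcal N$ is bad and has cost at least $xD_{\rm N}-o(1)$.

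*Case $t>\delta M$.* Here $t>2J$, so good outliers form a strict majority of $\mathcal A$. Hence $\|\hat P_{\rm A}-P_{\rm A}\|\le\delta$, and all blocks read in $\mathcal A$ are within $7\delta$ of $P_{\rm A}$. Use (F1), and compare $(x,y)$ with the allocation that serves only the cheaper group. This gives
$$\Gamma_i+\Gamma_j\ge xD_{\rm N}+yD_{\rm A}-o(1)\ge\min\Big\{D_{\rm N},\,D_{\rm A},\,(\rho-2\delta)M\max\Big\{\frac{D_{\rm N}}u,\frac{D_{\rm A}}t\Big\}\Big\}-o(1).$$
The right side eventually exceeds $E$, a contradiction.

*Case $t\le\delta M$.* Here $\mathcal A$ is read in full. If it contains an outlier $i'$, then $\|\bar Q_{i'}-\bar Q_j\|\le6\delta$, and (F2) gives a contradiction. Otherwise all $t$ outliers lie in $\mathcal N$. Any $k$ of them have total cost at least $k\rho D_{\rm N}-o(1)>E$, again a contradiction.

#### 3) Converse

The bound $2B$ is in Section II-C. Fix $\mathcal B$, and choose $i\in\mathcal B$ and $j\notin\mathcal B$ with the fewest expected reads under $\mathbb P_{\mathcal B}$. Then $t\,\mathbb E_{\mathcal B}[\tau_i]+u\,\mathbb E_{\mathcal B}[\tau_j]\le\rho Mn$.

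Apply (4) with $\mathbb P'=\mathbb P_{\mathcal B}$, with $\mathbb P$ the law after swapping $i$ and $j$, and with $\mathcal E=\{\hat{\mathcal B}=\mathcal B\}$. Since $P_{\rm e}\Theta\le1$,
$$\Theta-2\le\mathbb E_{\mathcal B}[\tau_i]D_{\rm A}+\mathbb E_{\mathcal B}[\tau_j]D_{\rm N}\le\rho Mn\max\{D_{\rm A}/t,\ D_{\rm N}/u\}.$$
This gives the second term of $E_{\rm seq}$, using the budget only for the true pair.

For the third term, the budget for the pair $(P_{\rm N},P_{\rm N})$ gives $\mathbb E_\emptyset[\tau]\le\rho Mn$. Apply (4) with $\mathbb P'=\mathbb P_\emptyset$, $\mathbb P=\mathbb P_{\mathcal B}$ and $\mathcal E=\{\hat{\mathcal B}\ne\mathcal B\}$. Averaging over all $\mathcal B$ of size $t$ yields
$$t\rho nD_{\rm N}\ge\Big(1-\tbinom Mt^{-1}\Big)\Theta-\log2.\qquad∎$$

### D. Proof of Theorem 3 (Fixed Number of Sequences)

Write $E=E^*$, $a=a(E)$ and $c=c(E)$. Exchanging the names of the two classes exchanges $t$ with $u$, $a$ with $c$, $Z$ with $-Z$, and $\psi(s)$ with $\psi(1-s)$. It preserves (3) and exchanges the two versions of Algorithm 3. Implied constants depend only on $M$ and the pair.

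#### 1) Achievability

By symmetry, assume $a\le c$, so that rank $t$ is read. Put $b=1-c\ge a$. Then (3) gives
$$(u+1)a\le1,\qquad tc+a\le1.\tag{7}$$
Let $Y_1,\dots,Y_K$ be the sums of $\ell$ over the batches, the last one truncated at $N$ symbols in total. Then $K=O(\sqrt N)$ and $|Y_k|\le d$ for a deterministic $d=O(\sqrt N)$.

The likelihood ratio of $\mathbb P_{\mathcal B}$ to $\mathbb P_\emptyset$ is $\exp\sum_{i\in\mathcal B}Z_i$. For every $t$-set $\mathcal B\neq\hat{\mathcal B}$, its logarithm is at most the final value of
$$G=Z_{(1)}+\dots+Z_{(t-1)}+Z_{(t+1)}.$$
Hence $P_{\rm e}(N)\le\mathbb E_\emptyset[e^G]$.

Let $H\ge0$ and $-F\le0$ be the largest and smallest values of $Z_{(t)}$ at batch boundaries, including the start and the end. Three observations hold on every sample path.

- A row is read only from a value in $[-F,H]$. So every final $Z_i$ lies in $[-F-d,H+d]$.
- A batch cannot decrease $Z_{(k)}$ for $k<t$, or increase it for $k>t$. So at the end, $Z_{(k)}\ge H$ for $k<t$, and $Z_{(t+1)}\le-F$.
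- At some time, $t$ rows had values at least $H$. So $\sum_kY_k^+\ge tH$.

It follows that $G\le(t-1)(H+d)-F$, and that
$$\sum_k\max\{aY_k,bY_k\}=a\sum_iZ_i+(b-a)\sum_kY_k^+\ \ge\ a\big[(t-1)H-F-u(F+d)\big]+(b-a)tH.$$
Subtracting and using (7),
$$G-\sum_k\max\{aY_k,bY_k\}\le(tc+a-1)H+\big((u+1)a-1\big)F+Md\le Md.$$

Under $\mathbb P_\emptyset$ the $Y_k$ are independent. Since $\psi(a)=\psi(b)=E$, a batch of length $m_k$ has $\mathbb E_\emptyset[e^{aY_k}+e^{bY_k}]=2e^{-m_kE}$. Therefore $P_{\rm e}(N)\le e^{Md}2^Ke^{-NE}$, which proves part 1.

#### 2) A Two-Phase Change of Measure

Assume first that $E<C$, so that the constraint in (3) holds with equality. Put $q=\min\{a,c\}>0$. By symmetry, we may assume
$$ua+q=1.\tag{8}$$
We may also assume that the test uses its whole budget.

Fix $\mathcal K$ with $|\mathcal K|=t-1$. From now on, $Z(k)$ is the vector of log-likelihood ratios of the $u+1$ rows outside $\mathcal K$ after $k$ reads. Put $\Delta_k=Z_{(1)}(k)-Z_{(2)}(k)$. The test outputs at most one of the sets $\mathcal K\cup\{j\}$, so
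$$(u+1)P_{\rm e}(k)\ge\mathbb E_{\mathcal K}\sum_{j\notin\mathcal K}e^{Z_j(k)}\mathbf 1\{\hat{\mathcal B}\ne\mathcal K\cup\{j\}\}\ge\mathbb E_{\mathcal K}\big[e^{Z_{(2)}(k)}\big].\tag{9}$$

Let $\sigma\le\nu$ be stopping times with $\sigma\le N$ and $\nu=O(N)$, to be chosen later. We define a law $\mathbb Q$ by drawing each symbol read outside $\mathcal K$ from a tilted distribution that depends on the past. Rows in $\mathcal K$ keep their law. Let $\Lambda_k=\log(d\mathbb Q/d\mathbb P_{\mathcal K})$ after $k$ reads.

*Phase 1: reads up to time $\sigma$.* Define
$$W(z)=a\sum_jz_j-(a-q)\sqrt N\,\log\sum_je^{z_j/\sqrt N}.$$
When row $j\notin\mathcal K$ is read in state $z$, draw from $P^{(s)}$ with $s=\partial_jW(z)$. This number lies in $[q,a]$, so $\psi(s)\le E$.

The second derivatives of $W$ are $O(N^{-1/2})$. The read thus changes $W$ by $s\ell+O(N^{-1/2})$, and it changes $\Lambda$ by $s\ell+\psi(s)$. Reads in $\mathcal K$ change neither.

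Moreover $W(0)=-O(\sqrt N)$, and (8) gives
$$W(z)\le qz_{(1)}+ua\,z_{(2)}=z_{(2)}+q(z_{(1)}-z_{(2)}).$$
On every sample path, therefore,
$$Z_{(2)}(\sigma)+q\Delta_\sigma-\Lambda_\sigma+E\sigma\ge-O(\sqrt N).\tag{10}$$

*Phase 2: reads after time $\sigma$.* Let $i$ and $j$ be the rows of rank one and two at time $\sigma$. Put $\psi_1(s)=\psi(s)$ and $\psi_2(s)=\psi(1-s)$. For constants $s_1,s_2\in[0,1]$, draw row $i$ from $P^{(s_1)}$ and row $j$ from $P^{(1-s_2)}$. All other rows have their law under $\mathbb P_{\mathcal K}$.

Let $h_k$ be $1$, $2$ or $0$ according as read $k$ is in row $i$, in row $j$ or elsewhere. Set $v_0=\gamma_0=0$ and, for $h=1,2$,
$$v_h=\psi_h'(s_h),\qquad\gamma_h=\psi_h(s_h)-s_hv_h.$$
Under $\mathbb Q$, a read of kind $h$ changes $Z_j-Z_i$ by $v_h$ in conditional mean, and changes $Z_j-\Lambda$ by $-\gamma_h$ in conditional mean.

Suppose that on every sample path
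$$\sum_{k=\sigma+1}^\nu v_{h_k}\le\Delta_\sigma+O(1),\qquad\sum_{k=\sigma+1}^\nu(E-\gamma_{h_k})\ge q\Delta_\sigma-O(1).\tag{11}$$
By the first inequality, $Z_j(\nu)-Z_i(\nu)$ is at most $O(1)$ plus a centered martingale with $O(N)$ bounded increments. Its positive part has mean $O(\sqrt N)$.

By the second inequality, (10) and optional stopping,
$$\mathbb E_{\mathbb Q}[Z_j(\nu)-\Lambda_\nu+E\nu]\ge-O(\sqrt N).$$
Since $Z_{(2)}\ge Z_j-(Z_j-Z_i)^+$, Jensen's inequality gives
$$\mathbb E_{\mathcal K}\big[e^{Z_{(2)}(\nu)+E\nu}\big]=\mathbb E_{\mathbb Q}\big[e^{Z_{(2)}(\nu)+E\nu-\Lambda_\nu}\big]\ge e^{-O(\sqrt N)}.\tag{12}$$
It remains to arrange (11).

#### 3) Reading Rules That Do Not Depend on the Budget

Take $\sigma=N$, $s_1=a$ and $s_2=c$. For $h=1,2$, we have $v_h>0$ because $E<C$, and $E-\gamma_h=s_hv_h$. Thus all three numbers $E-\gamma_h$ are positive, and $E-\gamma_h\ge qv_h$.

Let $\nu\ge N$ be the first time at which the second sum in (11) reaches $q\Delta_N$. Since $\Delta_N=O(N)$, we have $\nu=O(N)$. The overshoot is bounded, so both inequalities in (11) hold.

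Summing over the possible values of $\nu$ in (12) and using (9),
$$\sum_{k=N}^{O(N)}e^{Ek}P_{\rm e}(k)\ge e^{-O(\sqrt N)}.$$
So for each $N$ there is $k\ge N$ with $P_{\rm e}(k)\ge e^{-Ek-O(\sqrt k)}$. This proves part 2 when $E<C$.

#### 4) Arbitrary Reading Rules

Suppose there is $v\ge0$ such that
$$\max\{\psi_1(s),\psi_2(s)\}\le E+v(s-q)\qquad\text{for all }s\in[0,1].\tag{13}$$
Take $\nu=N$ and $\sigma=\min\{k\ge0:\Delta_k\ge v(N-k)\}$. The increments of $\Delta$ are bounded, so
$$v(N-\sigma)\le\Delta_\sigma\le v(N-\sigma)+O(1).$$

Let $s_h$ maximize $\psi_h(s)-vs$ over $[0,1]$. Either $v_h=v$, or $s_h=0$ and $v_h\le v$. In both cases $\gamma_h=\psi_h(s_h)-vs_h\le E-qv$. Taking $s=0$ in (13) also gives $\gamma_0\le E-qv$.

Hence (11) holds, and (9) and (12) yield $P_{\rm e}(N)\ge e^{-NE-O(\sqrt N)}$.

If $E=C$, apply this argument with $q=v=0$. Then (13) is immediate, $\sigma=0$ and (10) is trivial. This proves parts 2 and 3 in that case. Only the tilting for two hypotheses is then needed, as in [13].

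#### 5) Verification of (13)

Let $E<C$. By (3), $q\le1/(\max\{t,u\}+1)\le\min\{1/2,\,2/M\}$. Both $\psi_h$ are increasing at $q$, and the larger of their values there is $E$.

By analyticity, there is $\varepsilon\in(0,1/2]$ such that one of $\psi_1,\psi_2$ dominates the other on $[0,\varepsilon]$. Call the larger one $\phi$ and the other $\tilde\phi$, so that $\tilde\phi(s)=\phi(1-s)$.

Suppose $q\le\varepsilon$. The tangent to $\phi$ at $q$ is $g(s)=E+v(s-q)$ with $v\ge0$. It dominates $\phi$ everywhere, and hence dominates $\tilde\phi$ on $[0,\varepsilon]$. It remains to check $\tilde\phi\le g$ on $[\varepsilon,1]$.

- Under the first condition of part 3, take $\varepsilon=1/2$. For $s\ge1/2$, we have $\tilde\phi(s)=\phi(1-s)\le g(1-s)\le g(s)$.
- For a general pair, strict concavity gives $\tilde\phi(s)<\tilde\phi'(0)s\le\phi'(0)s$ on the compact interval $[\varepsilon,1]$. As $q\to0$, the tangent converges uniformly to $\phi'(0)s$. Since $q\le2/M$, (13) holds for all large $M$.

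Finally, we check the first condition for a binary alphabet. With $\theta=1/2-s$,
$$e^{-\psi(1-s)}-e^{-\psi(s)}=2\sum_\xi\sqrt{P_{\rm N}(\xi)P_{\rm A}(\xi)}\,\sinh(\theta\ell(\xi)).$$
The two summands have opposite signs. The ratio of their magnitudes is monotone in $\theta>0$, because $z\coth z$ is increasing for $z>0$. The sum vanishes at $\theta=1/2$, so it does not change sign on $[0,1/2]$. ∎

### E. Proof of Theorem 4 (Unknown Number of Outliers)

The paragraphs on the groups and the budget in Appendix B, up to (5), do not depend on the choice rule. They apply here with $t=|\mathcal B|$.

#### 1) Misclassification Probability

Fix $E<E_{\rm u}(\rho)$ and work on $\mathcal G(E,1)$. Since $\alpha>0$, the test is in dense mode. The choice rule keeps $|xD_{\rm N}-yD_{\rm A}|=o(1)$. By (5), both quantities are at least $E_{\rm u}(\rho)-o(1)$ at the end.

By (F1), no intruder survives. By (F3) at the maximizer of $\psi$, a misclassified suspect would have cost at least $C-o(1)$. Hence the output is correct.

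For the converse, put $\Theta=\log(1/P_{\rm e}^{\rm u})$ and fix $\mathcal B$ of size $t$. Apply (4) with $\mathbb P'=\mathbb P_{\mathcal B}$, with $\mathbb P$ the law after changing the class of one row, and with $\mathcal E=\{\hat{\mathcal B}=\mathcal B\}$. This gives $\mathbb E_{\mathcal B}[\tau_i]D_{\rm A}\ge\Theta-2$ for $i\in\mathcal B$, and $\mathbb E_{\mathcal B}[\tau_j]D_{\rm N}\ge\Theta-2$ for $j\notin\mathcal B$. Summing over the rows,
$$\rho Mn\ge(\Theta-2)\Big(\frac u{D_{\rm N}}+\frac t{D_{\rm A}}\Big).$$
Together with the bound $C$ from Section II-C, this proves part 1.

#### 2) False Alarm Probability

Let $\mathcal B=\emptyset$ and $E<\lambda$, and work on $\mathcal G(E,1)$. Only bad rows lie outside $\mathcal N$, so the test is in sparse mode. A declared outlier would have cost at least $\lambda-o(1)$. Hence the output is empty.

#### 3) False Reject Probability

Let $\mathcal B\ne\emptyset$ and $0<E<\min\{\Omega(\lambda),\rho D_{\rm N}\}$, and work on $\mathcal G(E,1)$. In dense mode, $\mathcal A$ contains a good outlier, so the output is nonempty.

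In sparse mode, either way of leaving the loop gives $x\ge\rho-o(1)$. By (F1), every outlier therefore ends in $\mathcal U$. An outlier that is not declared would have cost at least $\Omega(\lambda+o(1))$. This tends to $\Omega(\lambda)$, because $\Omega$ is convex and finite, and hence continuous at $\lambda>0$. So the output is nonempty. All these estimates are uniform in $\mathcal B$.

For the converse, some row $i$ has $\mathbb E_\emptyset[\tau_i]\le\rho n$. Apply (4) with $\mathbb P'=\mathbb P_\emptyset$, $\mathbb P=\mathbb P_{\{i\}}$ and $\mathcal E=\{\hat{\mathcal B}=\emptyset\}$. This gives
$$\rho nD_{\rm N}\ge(1-P_{\rm fa})\log(1/P_{\rm fr})-\log2.$$
Since $P_{\rm fa}\to0$, the false reject exponent is at most $\rho D_{\rm N}$. The bound $\Omega(\lambda)$ is in Section II-C. ∎
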